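# OPTIMAL GRID SIZES FOR CERTIFYING A SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex stochastic program in $p$ variables is simulated independently at $d$ design points, under a linear allocation of the budget. We ask how large $d$ must be for the samples to certify that a decision is within $\epsilon$ of optimal over the whole decision space. We assume Gaussian noise. For every objective with a smooth nondegenerate interior minimum, the best large deviations rate of a false certificate has order $\epsilon^4$ when $p+2\le d\le p(p-1)/2$. It has the canonical order $\epsilon^2$ when $d\ge p(p+5)/2$. From $(4p+1)^2$ points up to any polynomial number, the rate is $\epsilon^2/p^4$ up to logarithms. The unrestricted optimum $\epsilon^2/p^2$ requires exponentially many points.

## 1 Introduction

Consider the stochastic program
$$\text{minimize } f(x):=\mathbb E[L(x,\xi)]\quad\text{subject to } x\in\mathcal X,$$
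where $\mathcal X\subset\mathbb R^p$ is compact and convex and $f$ is convex. Jaiswal, Honnappa and Pasupathy [11] study a gridded *sample average approximation* (SAA) of this program for $p=1$. The decision maker (DM) fixes a grid $D$ of $d$ points, spends a fraction $\alpha_x$ of a budget $n$ at each $x\in D$, and forms the sample means $\hat f(x)$. The regret is the sum of a sampling error and a discretization error. The allocation is chosen to maximize the large deviations (LD) rate of the event that the regret exceeds $\epsilon$.

That analysis presupposes that the discretization error is below $\epsilon$. Since convexity bounds $f$ from below away from the grid, the samples could also be used to verify this. We ask: **how many design points does a linear allocation need in order to certify the whole regret, and at what rate?** The answer matters for two reasons:

- in the parallel scheme of [11], each design point is a separate simulation model or machine, so $d$ is a cost distinct from $n$;
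- the rate tells us whether the certified regret shrinks like $n^{-1/2}$ or more slowly.

The ranking and selection literature [9, 13] compares only the systems that are simulated, so the question does not arise there. Certificates from exact function values are studied for Lipschitz objectives in [1]. Work on bandit convex optimization [2, 3, 10, 14] counts noisy evaluations but does not limit the number of distinct points.

The closest bounds on the number of points that we know are those of Kerger [12] and Zhang et al. [17]. They show that $\Omega(p^2/\log p)$ exact evaluations are needed to *find* an accurate minimizer of a hidden nonsmooth function. Our quadratic bound concerns noisy *verification*. It holds for each smooth nondegenerate objective individually, even when the grid is designed with full knowledge of that objective, and its leading constant is sharp.

### 1.1 Our Contributions

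Let $J_d(\epsilon)$ be the best LD rate of a false certificate, over all grids of at most $d$ points and all linear allocations. For unit noise variance and small $\epsilon$ we prove the following.

| Grid size | Order of $J_d(\epsilon)$ |
|---|---|
| $d\le p+1$ | $0$ |
| $p+2\le d\le p(p-1)/2$ | $\epsilon^4$ |
| $d\ge p(p+5)/2$ | $\epsilon^2$ |
| $d\ge(4p+1)^2$ | between $\epsilon^2/p^4$ and $\epsilon^2(\log d)^2/p^4$ |
| $d\ge(2p)^{Cp}$ | $\epsilon^2/p^2$ |

In the last two rows the constants are absolute. The main results are the threshold at $p^2/2+O(p)$ points and the plateau at $p^{-4}$. The scale $p^{-2}$ is familiar from the bandit literature, and we include it to complete the picture.

Section 2 states the assumptions, and Section 3 identifies the rate. Section 4 locates the threshold, and Section 5 treats larger grids. Section 6 lists what remains open.

## 2 Notations and Preliminaries

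We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Let $q(x):=|x|^2/2$. A linear allocation is a positive probability vector $\alpha$ on $D$. It takes $\lfloor n\alpha_x\rfloor$ samples at $x$, and we put $\|y\|_\alpha^2:=\sum_{x\in D}\alpha_xy(x)^2$.

**Assumption 1.** When the objective is $g$, all samples are independent, and those at $x$ have law $\mathcal N(g(x),\sigma^2)$. The DM knows $\sigma$ and knows that $g:\mathcal X\to\mathbb R$ is convex.

**Assumption 2.** The true objective $f$ has a minimizer in the interior of $\mathcal X$. Near this point $f$ is $C^2$ with positive definite Hessian.

The problem is affinely invariant. We may therefore assume that the minimizer is $0$, that $f(0)=0$, and that $\nabla^2f(0)=I$. Given $\eta\in(0,1/2]$, fix $\rho>0$ such that $\mathbb B_{2\rho}\subset\operatorname{int}\mathcal X$ and $\|\nabla^2f-I\|\le\eta$ on $\mathbb B_{2\rho}$.

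Let $T_x(u):=f(x)+\langle\nabla f(x),u-x\rangle$. For $x,u\in\mathbb B_{2\rho}$,
$$\big|f(u)-T_x(u)-q(u-x)\big|\le\eta\,q(u-x),\qquad |\nabla f(u)-\nabla f(x)-(u-x)|\le\eta|u-x|.\tag{1}$$
Along any ray from $x\in\mathbb B_\rho$, the convex function $f-T_x$ starts at $0$ and is at least $\rho^2/4$ at distance $\rho$. Hence
$$f(u)-T_x(u)\ge\tfrac\rho4|u-x|\qquad(x\in\mathbb B_\rho,\ u\in\mathcal X\setminus\mathbb B_{2\rho}).\tag{2}$$

We also use the fact that the unit vertices $v_j$ of a centered regular simplex in $\mathbb R^k$ satisfy $\max_j\langle s,v_j\rangle\ge|s|/k$.

## 3 Large Deviations for Certificates

A *rule* reads the samples and either certifies a point $x_0\in D$ or abstains. It *errs* under $g$ if it certifies $x_0$ while $g$ belongs to
$$\mathcal A(x_0):=\{g\text{ convex on }\mathcal X:\ g(x_0)-\inf\nolimits_{\mathcal X}g>\epsilon\}.$$
Define
$$J(D,\alpha,\epsilon):=\max_{x_0\in D}\ \inf_{g\in\mathcal A(x_0)}\frac{\|g-f\|_\alpha^2}{2\sigma^2},\qquad J_d(\epsilon):=\sup_{|D|\le d,\ \alpha}J(D,\alpha,\epsilon).$$
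As in [11], the optimal design may depend on $f$. The next lemma shows that $J$ is the LD rate of a false certificate. Its argument is standard, going back to Chernoff [6]; see also [8].

**Lemma 1.** *Write $J=J(D,\alpha,\epsilon)$. For a sequence of rules, let $E:=\limsup_n\frac1n\log\sup_g\mathbb P_g(\text{err})$.*

*(i) For $0<j<J$ there are rules with $E\le-j$ that abstain under $f$ with exponentially small probability.*

*(ii) All rules with $\liminf_n\mathbb P_f(\text{certify})>0$ have $E\ge-J$.*

*Proof.* (i) Certify any $x_0$ with $\inf_{g\in\mathcal A(x_0)}\|\hat f-g\|_\alpha^2>2\sigma^2j$, and abstain if there is none. An error under $g$ forces $\|\hat f-g\|_\alpha^2>2\sigma^2j$. By the chi-square tail, this has probability $e^{-nj+o(n)}$, uniformly in $g$. Abstention forces $\|\hat f-f\|_\alpha\ge\sqrt2\sigma(\sqrt J-\sqrt j)$, which is exponentially unlikely under $f$.

(ii) Along a subsequence, some $x_0$ is certified with $\mathbb P_f$-probability bounded away from zero. For $g\in\mathcal A(x_0)$, the variable $\frac1n\log(d\mathbb P_g/d\mathbb P_f)$ tends to $-\|g-f\|_\alpha^2/2\sigma^2$ in $\mathbb P_f$-probability. A change of measure gives $E\ge-\|g-f\|_\alpha^2/2\sigma^2$. Now optimize over $g$. ∎

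Upper bounds on $J_d$ require a competing objective close to $f$ on the grid. We build it as a maximum of affine functions, as is usual in convex interpolation [5, §6.5.5].

**Lemma 2.** *For $0<r\le\rho$ there is $\theta\in(0,r]$ with the following property. Let $D$ be any grid and let $\omega:D\to[0,\infty)$. Suppose that affine functions $\ell_x$, $x\in D\cap\mathbb B_r$, satisfy*
$$\ell_x(x)\ge f(x)-\omega(x),\qquad\ell_x\le f+\omega\ \text{ on }D.$$
*Then some convex $g$ has $|g-f|\le\omega$ on $D$ and $g\le\max\{-\theta,\max_x\ell_x\}$ on $\mathbb B_\theta$.*

*Proof.* Take a $C^2$ function $\beta\ge0$ supported in $\mathbb B_r$, with $\beta(0)>0$ and $\|\nabla^2\beta\|\le1/2$. Then $f-\beta$ is locally convex, hence convex. Choose $\theta$ so that $f-\beta\le-\theta$ on $\mathbb B_\theta$, and let $g=\max\{f-\beta,\max_x\ell_x\}$. ∎

Lower bounds of order $\epsilon^2$ reduce to the quadratic $q$.

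**Lemma 3.** *Let $U\ni0$ be finite, with allocation $\alpha$. Suppose that $\|g-q\|_\alpha\le\tau$ implies $g(0)-\inf g\le K$, for every convex $g$ whose domain contains $U$ in its interior. Then $J_{|U|}(\epsilon)\ge\tau^2\epsilon^2/(8\sigma^2K^2)$ for small $\epsilon$.*

*Proof.* Use the grid $tU$ with $t^2=\epsilon/K$. If $g\in\mathcal A(0)$, then $\|t^{-2}g(t\,\cdot)-q\|_\alpha>\tau$. Since $t^{-2}f(t\,\cdot)\to q$ on $U$, we get $\|g-f\|_\alpha\ge t^2\tau/2$ for small $\epsilon$. ∎

## 4 The Threshold for the Canonical Rate

We need two geometric lemmas. The first lets us flatten the objective in one direction while it stays strictly convex along every segment joining two design points. It combines the rank reduction step of semidefinite programming [15] with a facet count familiar from the study of polyhedral spectrahedra [16].

**Lemma 4.** *For all $p,M$ there is $\gamma\in(0,1)$ with the following property. Let $\mathcal L$ be a linear space of symmetric $p\times p$ matrices with $\dim\mathcal L\ge p+1$, and let $e_1,\dots,e_M$ be unit vectors. Then there is $Q\in\mathcal L$ such that $I+Q$ is singular, $\|Q\|\le1/\gamma$, and $\langle(I+Q)e_i,e_i\rangle\ge\gamma$ for all $i$.*

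*Proof.* We may assume $\dim\mathcal L=p+1$. Consider the open convex sets
$$S=\{Q\in\mathcal L:I+Q\succ0\}\ \subset\ P=\{Q\in\mathcal L:\langle(I+Q)e_i,e_i\rangle>0\ \ \forall i\}.$$
Suppose $S=P$. Since $S$ contains no line, its closure is a polyhedron with at least $p+1$ facets. The polynomial $\det(I+Q)$ vanishes on each facet, hence on $p+1$ distinct hyperplanes of $\mathcal L$. This is impossible, because it is nonzero and has degree at most $p$.

So there is $Q_0\in P\setminus S$, and $\lambda_{\min}(Q_0)\le-1$. Since $0\in P$, the matrix $Q=Q_0/|\lambda_{\min}(Q_0)|$ lies in $P$, and $I+Q$ is singular.

It remains to make $\gamma$ uniform. For nearby data $(\mathcal L',e_1',\dots,e_M')$, project $Q$ onto $\mathcal L'$ and rescale it to have least eigenvalue $-1$. By continuity, one value of $\gamma$ serves a whole neighborhood of the data. The data range over a Grassmannian times a product of spheres, which is compact. ∎

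The second lemma supplies the design. For a finite set $W$ of unit vectors, let
$$C_w:=\{s:\langle s,w\rangle\ge\langle s,v\rangle\ \ \forall v\in W\}$$
be the Voronoi cone of $w\in W$.

**Lemma 5.** *There are a set $W$ of $p(p+5)/2-1$ unit vectors in $\mathbb R^p$ and a constant $c=c(p)\in(0,1]$ such that, for every $z$, some $w\in W$ satisfies*
$$\langle s,z\rangle\ge c|s||z|\quad\text{for all }s\in C_w.$$
*In particular, since $w\in C_w$, we have $\max_{w\in W}\langle w,z\rangle\ge c|z|$.*

*Proof.* By compactness, it suffices that each $z\ne0$ be strictly positive on some $C_w\setminus\{0\}$. For $p=1$ take $W=\{\pm1\}$.

Let $W'$ and $c$ be given in dimension $p-1$, and let $v_1,\dots,v_p$ be the unit vertices of a regular simplex in $\mathbb R^{p-1}$. Define angles $\phi,\psi$ by $a:=\tan(\phi/2)=c/2$ and $b:=\tan(\psi/2)=ca/(2p)$. Let $W$ consist of
$$(0,\pm1),\qquad(w'\sin\phi,-\cos\phi)\ \ (w'\in W'),\qquad(v_j\sin\psi,\cos\psi)\ \ (1\le j\le p).$$
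This adds $p+2$ points, as required. Write $s=(s',t)$ and $z=(z',\zeta)$.

- On the cone of $(0,1)$, comparison with the third family gives $bt\ge\max_j\langle s',v_j\rangle\ge|s'|/p$. This cone serves whenever $\zeta>\frac{ca}2|z'|$.
- On the cone of $(0,-1)$, comparison with the second family gives $-at\ge c|s'|$. This cone serves whenever $\zeta<-\frac12|z'|$.
- On the cone of $(w'\sin\phi,-\cos\phi)$, comparison within the second family gives $s'\in C_{w'}$. Comparison with $(0,\pm1)$ gives $-|s'|/a\le t\le a|s'|$. Choose $w'$ so that $\langle s',z'\rangle\ge c|s'||z'|$ on $C_{w'}$. This cone serves whenever $-2|z'|<\zeta<ca|z'|$.

These cases cover every $z\ne0$. ∎

We can now state the main result. The constants in $\asymp$ may depend on $f$, $\mathcal X$, $p$ and $\sigma$.

**Theorem 1.** *Under Assumptions 1 and 2, as $\epsilon\to0$:*

*(a) $J_d(\epsilon)=0$ if $d\le p+1$;*

*(b) $J_d(\epsilon)\asymp\epsilon^4$ if $p+2\le d\le p(p-1)/2$;*

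*(c) $J_d(\epsilon)\asymp\epsilon^2$ if $d\ge p(p+5)/2$.*

*Proof.* **Part (a).** If $D$ lies in a hyperplane, some affine function vanishes on $D$ and is negative somewhere in $\mathcal X$. Otherwise $D$ is the vertex set of a simplex, and the convex quadratic defining its circumsphere has the same two properties. Adding a large multiple of this function to $f$ gives a member of every $\mathcal A(x_0)$ that equals $f$ on $D$.

**Part (b), lower bound.** Put equal weights on $0$ and the $p+1$ points $hv_j$, where the $v_j$ are the unit vertices of a regular simplex and $h=\epsilon/(3p\operatorname{diam}\mathcal X)$.

Suppose $|g-f|\le h^2$ on this grid, and let $s\in\partial g(0)$. By (1), $h\langle s,v_j\rangle\le3h^2$ for all $j$. So $|s|\le3ph$ and $g(0)-\inf g\le\epsilon$. Hence every $g\in\mathcal A(0)$ has $\|g-f\|_\alpha^2\ge h^4/(p+2)$.

**Part (b), upper bound.** Take $\gamma$ from Lemma 4 with $M=d^2$. Let $\eta=\gamma^2/(8d^2)$, take the corresponding $\rho$, and take $\theta$ from Lemma 2 with $r=\gamma\rho/16$. None of these constants depends on the grid. Put $h=8\epsilon/\theta$.

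Fix $D$, $\alpha$ and $x_0\in D$. We may assume $f(x_0)\le\epsilon$, since otherwise $f\in\mathcal A(x_0)$. For small $\epsilon$, (1) and (2) then give $x_0\in\mathbb B_{\theta/2}$.

Take a Euclidean minimum spanning tree of $D':=D\cap\mathbb B_{2\rho}$. Let $\mathcal L$ be the space of symmetric matrices $Q$ such that
$$\Big\langle Q\,\frac{\nabla f(u)+\nabla f(v)}2,\ v-u\Big\rangle=0\quad\text{for every tree edge }uv.\tag{3}$$
Then $\dim\mathcal L\ge p(p+1)/2-(d-1)\ge p+1$. Apply Lemma 4 to the directions of all differences of points of $D'$. This gives $Q\in\mathcal L$ and a unit vector $z$ with $(I+Q)z=0$. For $x\in D\cap\mathbb B_r$ define
$$\ell_x(u):=T_x(u)+\langle Q\nabla f(x)-hz,\ u-x\rangle.$$
The gradient of $\ell_x$ is $(I+Q)\nabla f(x)-hz$. So *every $\ell_x$ has slope $-h$ in the direction $z$*.

We claim that $\ell_x\le f+h^2/\gamma$ on $D$. First let $u\in D'$ and $R=|u-x|$. Let $x=u_0,\dots,u_k=u$ be the path in the tree. By minimality of the tree, each edge of this path has length at most $R$. So the vectors $a_i=u_i-x$ have length at most $dR$, and (1) gives
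$$|\nabla f(u_i)-\nabla f(x)-a_i|\le\eta dR.$$
Sum (3) along the path. Since $Q$ is symmetric, the terms $\frac12\langle Q(a_i+a_{i+1}),a_{i+1}-a_i\rangle$ telescope, and we obtain
$$\Big|\langle Q\nabla f(x),u-x\rangle+\tfrac12\langle Q(u-x),u-x\rangle\Big|\le\frac{\eta d^2R^2}\gamma=\frac{\gamma R^2}8.$$
Together with (1), this yields
$$f(u)-\ell_x(u)\ \ge\ \tfrac12\langle(I+Q)(u-x),u-x\rangle-\Big(\frac\eta2+\frac\gamma8\Big)R^2-hR\ \ge\ \frac{\gamma R^2}4-hR\ \ge\ -\frac{h^2}\gamma.$$
Next let $u\in D\setminus D'$. For small $\epsilon$ we have $|Q\nabla f(x)-hz|\le2r/\gamma+h\le\rho/4$, so (2) gives $\ell_x(u)\le f(u)$. This proves the claim.

Lemma 2 now provides a convex $g$ with $|g-f|\le h^2/\gamma$ on $D$. At the point $y=x_0+\theta z/2\in\mathbb B_\theta$,
$$\ell_x(y)=\ell_x(x_0)-\theta h/2\le\epsilon+h^2/\gamma-4\epsilon.$$
For small $\epsilon$ it follows that $g(y)\le-2\epsilon$, while $g(x_0)>-\epsilon$. Thus $g\in\mathcal A(x_0)$, and $J_d(\epsilon)\le h^4/(2\sigma^2\gamma^2)=O(\epsilon^4)$.

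**Part (c).** The upper bound follows from Theorem 2(b), which is proved independently below. For the lower bound, take $W$ and $c$ from Lemma 5 and let $U=W\cup\{0\}$. Put
$$\delta=\min_{v\ne w\in W}(1-\langle v,w\rangle),\qquad\tau=c\delta/16\le1/8.$$
Suppose that $g$ is convex and $|g-q|\le\tau$ on $U$. Let $y=Rz$ with $|z|=1$ and $R\ge0$. Take the $w$ that Lemma 5 assigns to $z$, and let $s\in\partial g(w)$.

The subgradient inequalities give $\langle s,v-w\rangle\le2\tau$ for $v\in W$, and $\langle s,w\rangle\ge\frac12-2\tau\ge\frac14$. Hence $\tilde s:=s+(2\tau/\delta)w$ lies in $C_w$, and $|\tilde s|\ge\langle s,w\rangle\ge\frac14$. Therefore
$$\langle s,z\rangle\ge c|\tilde s|-c/8\ge c|\tilde s|/2.$$

If $R\ge2/c$, then $g(y)\ge g(w)+|\tilde s|(cR/2-1)\ge g(0)$.

If $R<2/c$, take $s_0\in\partial g(0)$. Then $c|s_0|\le\max_{v\in W}\langle s_0,v\rangle\le1$, so $g(0)-g(y)\le2/c^2$.

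Lemma 3 applies with equal weights, tolerance $\tau/\sqrt{|U|}$ and $K=2/c^2$. ∎

To leading order, the threshold equals the number $(p+1)(p+2)/2$ of points needed to fit a full quadratic model [7]. The DM assumes no such model and wants only a bound on the regret. Nevertheless, a grid with appreciably fewer points gives the same order in $\epsilon$ as a simplex and its center.

### Example 1: One Decision Variable

For $p=1$, part (c) applies from $d=3$ onward and the range in part (b) is empty. The slow regime is therefore invisible in the setting of [11].

### Example 2: Central Differences

The design with a center and $2p$ axial points falls under the upper bound in part (b) once $p\ge6$. No choice of axes, step sizes or allocation gives it a rate of larger order than $\epsilon^4$.

## 5 Optimal Linear Allocations on Larger Grids

Above the threshold, we ask how the coefficient of $\epsilon^2$ depends on $p$ and $d$.

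We use Kashin's theorem [4, Lecture 4]. It states that there is an absolute $\kappa\in(0,1]$ such that, in every dimension, some orthogonal matrix $O$ satisfies $\|s\|_1+\|Os\|_1\ge4\kappa\sqrt p\,|s|$ for all $s$. Let $v$ be uniform on the $4p$ vectors obtained by multiplying the rows of $I$ and of $O$ by $\pm\sqrt p$. Then $|v|^2=p$ and $\mathbb E_v\langle s,v\rangle_+\ge\kappa|s|$.

For a convex $g$, put $\varphi=g-q$ and write a subgradient of $g$ at $x$ as $x+b_x$. The subgradient inequality reads
$$\langle b_x,k\rangle\le q(k)+\varphi(x+k)-\varphi(x).\tag{4}$$
Taking $k=v$ and averaging positive parts gives
$$\kappa|b_x|\le p/2+\mathbb E_v|\varphi(x+v)|+|\varphi(x)|.\tag{5}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2, the following hold for all $\epsilon<\epsilon_0(f,\mathcal X)$.*

*(a) If $d\ge(4p+1)^2$, then $J_d(\epsilon)\ge c\,\epsilon^2/(\sigma^2p^4)$.*

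*(b) For all $d\ge2$, $\ J_d(\epsilon)\le C\epsilon^2\min\{p,\log d\}^2/(\sigma^2p^4)$.*

*(c) If $d\ge(2p)^{Cp}$, then $J_d(\epsilon)\ge c\,\epsilon^2/(\sigma^2p^2)$.*

The idea in (b) of hiding a minimizer at distance about $\sqrt{p\epsilon}$ comes from [3]. What we add is the factor $(\log d/p)^2$ gained on a small grid. Part (c) discretizes Gaussian exploration of the kind used in [14].

*Proof.* **Part (a).** Let $H=5p/\kappa$ and $A=2H/\kappa$. Let $\alpha$ be the average of the laws of $0$, $v$, $Av$ and $Av+v'$, where $v'$ is an independent copy of $v$. Its support has at most $(4p+1)^2$ points.

Suppose $\|\varphi\|_\alpha\le p$. Then $|\varphi|$ has mean at most $2p$ under each of the four laws. By (5), $|b_0|\le H$ and $\mathbb E_v|b_{Av}|\le H$.

Let $y$ satisfy $g(y)<g(0)$, so that $g(y)\le2p$. The subgradient inequality at $x=Av$ gives
$$\langle x,y\rangle_+\le2p+|\varphi(x)|+A^2p/2+|b_x|\big(|y|+A\sqrt p\big).$$
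Averaging over $v$ yields
$$2H|y|\le4p+A^2p/2+H|y|+HA\sqrt p.$$
So $|y|=O(p^2)$, and $g(0)-g(y)\le|b_0||y|=O(p^3)$. Apply Lemma 3 with $\tau=p$ and $K=O(p^3)$.

**Part (b).** Take $\eta=1/2$, and take $\theta$ from Lemma 2 with $r=\rho$. Fix $D$, $\alpha$ and $x_0$. As before we may assume $f(x_0)\le\epsilon$, so that $x_0\in\mathbb B_\rho$. Let $R=20\sqrt{p\epsilon}$, and take $\epsilon$ so small that $48R\le\theta$ and $2\epsilon\le\theta$.

For a unit vector $z$, put $y=Rz$ and
$$\Delta(x):=\frac2R\big(T_x(y)+2\epsilon\big)_+\ \text{ on }\mathbb B_{2\rho},\qquad\Delta:=0\ \text{ elsewhere}.$$
Let $\zeta_x$ be the cosine of the angle between $\nabla f(x)$ and $z$, with $\zeta_0=0$. By (1),
$$T_x(y)\le-|x|^2/4+2R|x||\zeta_x|\le4R^2\zeta_x^2.$$
Hence $\Delta$ vanishes for $|x|\ge9R$, and $\Delta(x)\le4\epsilon/R+8R\zeta_x^2\le12R$. The map $x\mapsto T_x(y)$ has gradient $\nabla^2f(x)(y-x)$, so $\Delta$ is $40$-Lipschitz.

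Now draw $z$ uniformly from the unit sphere. The moments of $p\zeta_x^2$ are bounded uniformly in $p$, so $\mathbb E\Delta(x)^4=O(\epsilon^2/p^2)$ for each $x$. Also $\mathbb P(|\langle z,e\rangle|>\delta)\le2e^{-p\delta^2/2}$ for each unit vector $e$ [4, Lecture 2]. Put $\delta^2=2\log(8d^2)/p$. The following three conditions fail with probability at most $1/8$, $1/4$ and $1/2$ respectively:

- $\sum_x\alpha_x\Delta(x)^4\le C_1\epsilon^2/p^2$, for a suitable absolute $C_1$;
- $|\langle z,x\rangle|\le\delta|x|$ and $|\langle z,u-x\rangle|\le\delta|u-x|$ for all $x,u\in D$;
- $\langle\nabla f(x_0),z\rangle\le0$.

Fix a $z$ satisfying all three, and let $\omega=16\min\{1,320\delta\}^2\Delta^2$. We construct functions $\ell_x$ as in Lemma 2 with $\ell_x(y)\le-2\epsilon$.

*Case $\delta\le1/320$.* Let $\ell_x(u)=T_x(u)-\Delta(x)\langle z,u-x\rangle$. If $\Delta(x)>0$, then $\langle z,y-x\rangle\ge R-9\delta R\ge R/2$. So $\ell_x(y)\le-2\epsilon$, and this also holds when $\Delta(x)=0$. For $u\in D\cap\mathbb B_{2\rho}$ and $t=|u-x|$,
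$$\ell_x(u)-f(u)\le\delta t\big(\Delta(u)+40t\big)-t^2/4\le2\delta^2\Delta(u)^2\le\omega(u).$$
For the other $u\in D$, (2) and $\Delta(x)\le\rho/4$ give $\ell_x(u)\le f(u)$.

*Case $\delta>1/320$.* Let $\ell_x=T_{x'}$, where $x'=x+4\Delta(x)e$ and $e$ is the unit vector along $x-y$ (arbitrary if $x=y$). Then $x'\in\mathbb B_{2\rho}$, $\ell_x\le f$, and $\ell_x(x)\ge f(x)-\omega(x)$. The derivative of $t\mapsto T_{x+te}(y)$ is at most $-(|x-y|+t)/2$. Therefore
$$T_x(y)-\ell_x(y)\ge2\Delta(x)|x-y|+4\Delta(x)^2\ge R\Delta(x)/2.$$
The last step is clear if $|x-y|\ge R/4$. Otherwise (1) gives $T_x(y)\ge3R^2/16$, so $\Delta(x)\ge3R/8$, which also suffices. Hence $\ell_x(y)\le-2\epsilon$.

In both cases Lemma 2 gives a convex $g$ with $|g-f|\le\omega$ on $D$ and $g(y)\le-2\epsilon$. The third condition on $z$ gives $T_{x_0}(y)\le T_{x_0}(0)\le0$. So $\omega(x_0)\le16(4\epsilon/R)^2<\epsilon$, and $g\in\mathcal A(x_0)$. Finally, the first condition gives
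$$\|g-f\|_\alpha^2=O\big(\min\{1,\delta\}^4\epsilon^2/p^2\big),$$
which is the claimed bound.

**Part (c).** Let $X$ be a standard Gaussian vector rounded to the lattice $\nu\mathbb Z^p$, where $\nu=\kappa p^{-3/2}/100$. Rounding moves a point by at most $\kappa/(200p)$. Let $S$ be the set of lattice points in $\mathbb B_{10\sqrt p}$, so that $\mathbb P(X\notin S)\le1/81$. Let $Y$ be $X$ conditioned to lie in $S$. Let $\alpha$ be the average of the laws of $0$, $Y$, $2Y$ and $Y+v$, with $v$ independent of $Y$. Its support has at most $(2p)^{Cp}$ points.

Suppose $\|\varphi\|_\alpha\le10^{-5}$. Call $x$ *good* if $x\in S$ and
$$|\varphi(x)|+|\varphi(2x)|+\mathbb E_v|\varphi(x+v)|\le0.01.$$
By Markov's inequality, $X$ is good with probability at least $0.98$.

Fix a unit vector $z$, and let $k$ be a lattice point nearest to $-z/10$. The laws of $X$ and $X+k$ are within $|k|/2\le0.06$ in total variation, and $\mathbb P(\langle X,z\rangle\ge\frac12)>\frac14$. So there is an $x$ with $\langle x,z\rangle\ge\frac12$ such that both $x$ and $x+k$ are good.

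By (5), $|b_x|\le p/\kappa$. By (4),
$$-\tfrac1{10}\langle b_x,z\rangle\le\langle b_x,k\rangle+0.005\le0.006+0.02+0.005<\tfrac1{20}.$$
Thus $\langle x+b_x,z\rangle\ge0$. At every point $tz$ of the domain with $t\ge0$,
$$g(tz)\ge g(x)-\langle x+b_x,x\rangle\ge2g(x)-g(2x)\ge-|x|^2-1\ge-101p.$$
Since $z$ was arbitrary, Lemma 3 applies with $\tau=10^{-5}$ and $K=102p$. ∎

Consequently, refining a grid from $(4p+1)^2$ points to any polynomial size improves the optimal rate by at most a factor $O(\log^2p)$. A gain of order $p^2$ is available, but it requires $d\ge e^{\Omega(p)}$.

## 6 Conclusions and Future Directions

We studied how the number of design points limits the LD rate at which a gridded SAA can certify its regret. The canonical order $\epsilon^2$ appears at $p^2/2+O(p)$ points, for every objective satisfying Assumption 2. Polynomial grids then fall short of the unrestricted rate by a factor $p^2$, up to logarithms.

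Three questions remain. First, Theorem 1 leaves a window of fewer than $3p$ grid sizes. We do not know the exact threshold, or whether exponents strictly between $2$ and $4$ occur in that window.

Second, parts (a) and (b) of Theorem 2 differ by a factor $(\log d)^2$. The exact growth of the rate between polynomial and exponential grid sizes is open.

Third, our designs use the location and Hessian of the minimum, although the certification rule of Lemma 1 does not. It would be useful to learn such a design sequentially while opening only $O(p^2)$ design points in total, and to treat objectives that are not smooth at the minimum.
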